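# Submodular Cover with Privately Held Utilities Needs Nearly Log-Squared Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Public-private data summarization asks for one small summary that gives every user a prescribed utility. Distributed algorithms for it assume that the machines can evaluate all users' utilities, although these are built from private data. We study the problem when each utility stays with its owner, and users send messages to a server in synchronous rounds.

Suppose there are $n$ items and $N$ users, each with an integer-valued monotone submodular utility and target value $Q\ge n$. We prove that an $\alpha$-approximation takes
$$\Theta\!\left(\frac{\log n\,\log Q}{\log^2\alpha}\right)$$
rounds in the worst case, whenever $\log^2Q\le\alpha\le n^{c}$ for a small constant $c$ and $\alpha^3\le N\le Q$. The upper bound uses polynomial time and $O(n\log Q)$-bit messages. The lower bound allows randomization, unlimited computation, and messages of $2^{\alpha^2}$ bits. When $N$ and $Q$ are polynomial in $n$, a polylogarithmic approximation therefore takes $\Theta((\log n/\log\log n)^2)$ rounds, and for smaller $r$ the best $r$-round ratio is $n^{\Theta(1/\sqrt r)}$. The main tool is a construction, from products of generic linear forms, of submodular functions that are small on superpolynomially many heavily overlapping sets.

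## 1 Introduction

Mirzasoleiman, Zadimoghaddam and Karbasi [1] introduced public-private summarization for services whose users keep part of their data to themselves. Each user scores a summary by her own submodular function, and the service wants a single small summary that satisfies everyone. Their algorithm FASTCOVER adds the truncated utilities into one surrogate function. It covers this function in a number of MapReduce rounds that is essentially a product of two logarithms, one for the number of items and one for the range of values.

FASTCOVER divides the *items* among machines, and every machine evaluates the surrogate. If private data stays on the users' devices, no machine can do this. The server has to consult the users, and each consultation means waiting for a population of devices to reply. How many consultations are needed?

One might hope for very few. A user knows her whole utility function, so she can send her optimal summaries, a sketch of the function, or the answers to many hypothetical questions. If each user only needs one item from a private list, a single round reveals the entire instance. In the related setting of combinatorial auctions with subadditive bidders, logarithmically many rounds give a polylogarithmic approximation [12].

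We show that general submodular summarization needs nearly the square of that. A simple thresholding protocol uses the optimal number of rounds, up to a constant factor, in the parameter range stated in the abstract. In particular, the product of two logarithms cannot be replaced by their sum, even if the users have unlimited computational power and send superpolynomially long messages.

The lower bound has three ingredients:

1. An algebraic construction gives each user a huge tree of large, nearly worthless sets. Finding valuable items that all users share then takes about $\log n/\log\alpha$ rounds.
2. A composition chains about $\log Q/\log\alpha$ such searches, so that each can start only after the previous one ends. Each link multiplies the range of values by only $\alpha^{O(1)}$.
3. A round elimination argument shows that a round advances the search by only one step.

## 2 Problem Statement: Summarization with Privately Held Utilities

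The dataset $\mathbb V$ has $n$ items. It is the disjoint union of a public part $\mathbb V^P$ and a private part $\mathbb V_u$ for each of $N$ users. User $u$ has a monotone submodular function $f_u:2^{\mathbb V}\to\{0,\dots,Q\}$ with $f_u(\emptyset)=0$ and $f_u(\mathbb V)=Q$. It depends only on $\mathbb V^P\cup\mathbb V_u$. We write $\Delta_g(e|S)=g(S\cup\{e\})-g(S)$. A set $S$ is a *cover* if $f_u(S)=Q$ for every $u$. Equivalently, as in [1],
$$f(S):=\sum_u f_u(S)=L:=NQ .$$
Let OPT be a smallest cover. A cover is an *$\alpha$-approximation* if it has at most $\alpha|\mathrm{OPT}|$ items. Logarithms are to base 2 unless another base is shown.

Only user $u$ knows $f_u$. In each **round** of a protocol, all users simultaneously send one message. A message may depend on its sender's function, on all messages of earlier rounds, and on public and private coins. After the last round the server chooses the public part of the summary from the transcript, and each user chooses her private part. There is no limit on computation. We also impose no privacy condition on the messages, so the lower bound applies whichever condition one adds.

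**Related Work:** The centralized greedy algorithm has ratio at most $1+\ln L$ [2]. DISCOVER [3] and FASTCOVER [1] distribute the items and assume access to $f$. That is a different model, and our lower bound does not apply to it. Round and pass lower bounds for coverage problems [8, 9, 10] likewise restrict access to the items. Those of [11] concern items with random outcomes.

An algorithm that queries $f$ in few parallel batches gives a protocol in our model, since the users can answer a batch in one round. Fahrbach, Mirrokni and Zadimoghaddam [4] obtain ratio $O(\log L)$ with $O(\log(n\log L)\log L)$ batches, and [5] treats items with costs. Lower bounds for batched queries [6, 7] do not transfer to protocols. Their hard functions are determined by a hidden partition, which a user could simply announce.

The closest model is that of Dobzinski, Nisan and Oren [12] for auctions. Alon, Nisan, Raz and Weinstein [13] proved multi-round lower bounds there. Assadi [14] showed that a polylogarithmic approximation for subadditive bidders needs $\Omega(\log n/\log\log n)$ rounds. Our round elimination follows [13, 14]: a true subinstance is hidden among many false ones.

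The new difficulty is to encode such a hierarchy, of nearly log-squared depth, in a submodular function with polynomially bounded values. Balcan and Harvey [15] construct matroids with superpolynomially many low-rank sets, provided that pairwise intersections are smaller than the rank. Our sets can have intersections much larger than the rank. The lattice we use to handle them is inspired by Razborov's approximators [16], and our use of Janson's inequality follows Rossman's sunflower argument [17].

## 3 Applications of the Model

### 3.1 Recommendation from Private Ratings

In the movie application of [1], all items are public and private ratings shape the utilities. Our hard instances also have only public items, though their utilities are general submodular functions. Our protocol additionally handles private items, such as undisclosed locations.

### 3.2 Summaries Completed on the Device

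A service might publish a partial summary and let each user add public items, paying for the union. Users can announce their additions in one extra round of $n$-bit messages. Our lower bound therefore holds for this variant with a loss of one round.

### 3.3 Summaries of Fixed Size

A service might instead maximize $\sum_uf_u(S)$ subject to a bound on $|S|$. This is the combinatorial public projects problem [19]. One level of our construction gives a round lower bound for it (Theorem 4.4).

## 4 The Round Complexity of Summarization

We begin with the protocol. It combines the decreasing thresholds of [1] with increasing sampling rates, a schedule familiar from distributed dominating set algorithms [18]. We include it to show that the lower bound is tight.

> **Algorithm 1: POLLCOVER**
>
> **Input:** an integer $R\ge2$. Put $a=\lceil\log_R n\rceil$, $b=\lceil\log_R L\rceil$ and $S=\emptyset$.
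>
> For $\tau=R^{b-1},R^{b-2},\dots,1$, and within each $\tau$ for $p=R^{-a},R^{-a+1},\dots,1$:
>
> 1. Each user $u$ sends $\Delta_{f_u}(e|S)$ for every public item $e$.
> 2. Each item with $\Delta_f(e|S)\ge\tau$ joins $S$ independently with probability $p$. Public coins decide for public items, and owners decide for private items.
>
> **Output:** $S$.

**Theorem 4.1.** *For $L\ge2$, POLLCOVER returns a cover of expected size at most $2bR^2|\mathrm{OPT}|$. It uses $b(a+1)$ rounds and messages of $O(n\log(Q+1))$ bits.*

Our main result is the following. Here and below, $o(1)$ refers to $n\to\infty$.

**Theorem 4.2.** *There is a constant $c>0$ with the following property. Let $Q\ge n$, let $\alpha$ be an integer with $\log Q\le\alpha\le n^{1/1280}$, and let $N\ge\alpha^3$. There is a distribution on instances with $n$ public items, $N$ users and target $Q$ on which every protocol with messages of at most $2^{\alpha^2}$ bits and fewer than*
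$$c\,\frac{\log n\,\log Q}{\log^2\alpha}$$
*rounds returns an $\alpha$-approximation with probability $o(1)$.*

The permitted message length is at least $n^{\log n}$. Some lower bound on $N$ is necessary, because the union of the users' individual optima is an $N$-approximation.

**Corollary 4.3.** *Consider protocols that succeed with probability at least $2/3$ on every instance, and let $n$ be large.*

*(i) Suppose $n\le Q$, $\log^2Q\le\alpha\le n^{1/1280}$ and $\alpha^3\le N\le Q$, with $\alpha$ an integer. For any message limit between $n\lceil\log(Q+1)\rceil$ and $2^{\alpha^2}$ bits, an $\alpha$-approximation takes $\Theta(\log n\log Q/\log^2\alpha)$ rounds.*

*(ii) Suppose $N$ and $Q$ lie between $n$ and a fixed power of $n$, and messages have polynomial length. For a small constant $c'>0$ and all $1\le r\le c'(\log n/\log\log n)^2$, the best ratio achievable in $r$ rounds is $n^{\Theta(1/\sqrt r)}$.*

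**Theorem 4.4.** *Let $\alpha$ be an integer with $\log n\le\alpha\le n^{1/1280}$. Suppose $\alpha^3$ users hold real-valued monotone submodular utilities and send messages of at most $2^{\alpha^2}$ bits. Maximizing their sum under a cardinality constraint to within a factor $\alpha$, with constant success probability, requires $\Omega(\log n/\log\alpha)$ rounds.*

Full proofs are in Appendix A.

**Proof sketch of Theorem 4.2.** *The users search a common set of items, the arena. Each holds a subset of it, her hint, and the rest of the arena is nearly worthless to her. The hints form a sunflower whose core is the next arena. Items in a petal help only one user, so a small summary must use the core.*

*Each user holds a huge list of candidate cores, with a further hint for each. She does not know which candidate is real. Her message therefore says almost nothing about the next real hint, and a round reveals only one core.*

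*Each step shrinks the arena by a factor $\alpha^{O(1)}$, so the search lasts $\Omega(\log n/\log\alpha)$ rounds. Its final core supplies all but an $\alpha^{-O(1)}$ fraction of the remaining utility. It also determines which of many searches on fresh items must be solved next. This repeats $\Omega(\log Q/\log\alpha)$ times.*

*The main work is to show that submodular functions with this behavior exist. We represent each worthless set by the space of degree-$s$ multiples of a generic linear form. Dimensions of sums of these spaces account for intersections of up to $s$ sets. Deeper intersections contain so few items that a strictly concave function of the dimension absorbs them.* ☐

## 5 Conclusion

We determined the number of rounds needed for public-private summarization when utilities stay with their owners, in the range of Corollary 4.3. The hard utilities have very long descriptions, as they must when long messages are allowed. Two questions remain. For ratio $O(\log L)$ with polynomial parameters, our bounds differ by a factor $(\log\log n)^2$. When $Q$ is much smaller than $n$, we do not know the right dependence on $n$.

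# A Omitted Proofs

We first prove the lemmas behind Theorem 4.2, and then derive the results of Section 4. Throughout, $n$ and hence $\alpha$ are sufficiently large. We have not optimized the constants. Set
$$t=\Big\lfloor\frac{\log n}{1280\log\alpha}\Big\rfloor,\qquad \ell=\Big\lfloor\frac{\log Q}{36\log\alpha}\Big\rfloor,\qquad d=\ell t,\qquad s=4t,\qquad P=4^{\alpha^2},$$
$$\delta=\alpha^{-3},\qquad\sigma=\alpha^{-40},\qquad v=\sigma^{-s}=\alpha^{160t},\qquad k=v(\delta\sigma)^t=\alpha^{117t}.$$
Then $1\le t\le\alpha/4$, $1\le\ell\le\alpha$ and $n_0:=\ell v\le n^{1/4}$. Fix disjoint sets $V_1,\dots,V_\ell\subseteq\mathbb V$ of size $v$. The functions constructed below ignore all other items.

## A.1 A Lattice from Generic Linear Forms

Let $I$ be a finite set. A *term* is a subset of $I$ of size at most $s$. The bounds in the next lemma do not depend on $|I|$.

**Lemma A.1.** *There is a collection of families of terms, called flats, with weights $\varphi(F)\in[0,1]$, such that:*

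*(a) A flat that contains a term $T$ contains every term $T'\supseteq T$. Intersections of flats are flats. The empty family is a flat of weight $0$, and the family of all terms is a flat of weight $1$.*

*(b) Let $F\vee F'$ be the smallest flat containing $F\cup F'$. If neither of the flats $F,F'$ contains the other, then*
$$\varphi(F)+\varphi(F')\ge\varphi(F\cap F')+\varphi(F\vee F')+2\alpha^{-8s}.$$

*(c) Every one-element term lies in a flat of weight at most $2s/\alpha^4$.*

*(d) Call a flat proper if it does not contain the term $\emptyset$. A proper flat has at most $\alpha^{8j}$ inclusion-minimal terms of size $j$.*

*Proof.* Let $m=\alpha^4$, and let $E$ be the space of real homogeneous polynomials of degree $s$ in $z_1,\dots,z_m$. Its dimension is $\rho=\binom{m+s-1}{s}\le\alpha^{4s}$. Choose a linear form $y_\nu$ for each $\nu\in I$, with all coefficients algebraically independent over $\mathbb Q$. For a term $T$, let $y_T=\prod_{\nu\in T}y_\nu$, and let $E_T\subseteq E$ be the subspace of multiples of $y_T$.

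For a family $F$ of terms, put $E(F)=\sum_{T\in F}E_T$. Call $F$ a flat if it contains every term $T$ with $E_T\subseteq E(F)$. Define
$$\varphi(F)=\psi(\dim E(F)/\rho),\qquad\psi(x)=2x-x^2 .$$
Part (a) is immediate. Part (c) follows from $\dim E_{\{\nu\}}/\rho=s/(m+s-1)\le s/m$.

For (b), let $x,x',x_\wedge,x_\vee$ be the dimensions for $F,F',F\cap F',F\vee F'$, divided by $\rho$. Then $x_\wedge\le x+x'-x_\vee\le1$. Since the flats are incomparable, $x_\vee$ exceeds both $x$ and $x'$ by at least $1/\rho$. As $\psi$ increases on $[0,1]$,
$$\begin{aligned}\psi(x)+\psi(x')-\psi(x_\wedge)-\psi(x_\vee)&\ge\psi(x)+\psi(x')-\psi(x+x'-x_\vee)-\psi(x_\vee)\\&=2(x_\vee-x)(x_\vee-x')\ \ge\ 2/\rho^2 .\end{aligned}$$

For (d), suppose a proper flat $F$ has more than $\alpha^{8j}$ minimal terms of size $j\ge1$. Under a uniformly random partition of $I$ into $j$ parts, each such term meets every part with probability $j!/j^j\ge3^{-j}$. So for some partition there is a family $\mathcal M$ of more than $\kappa^j$ minimal terms, where $\kappa=\alpha^7$, each with one element in every part.

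Write $\mathcal M_C=\{T\setminus C: C\subseteq T\in\mathcal M\}$. Choose an inclusion-maximal $C$ with $|\mathcal M_C|>\kappa^{j-|C|}$. Then $q:=j-|C|\ge1$. By maximality, every nonempty set $J$ is contained in at most $\kappa^{-|J|}|\mathcal M_C|$ members of $\mathcal M_C$. Each member has one element in each of the $q$ parts that $C$ misses.

We claim that the products $y_T$ with $T\in\mathcal M_C$ span all forms of degree $q$. Spanning means that some minor, an integer polynomial in the coefficients of the $y_\nu$, is nonzero. By algebraic independence, it suffices to exhibit one choice of linear forms for which the products span.

Replace each $y_\nu$ by an independent uniformly random variable from $z_1,\dots,z_m$. Fix a monomial $z_{c_1}\cdots z_{c_q}$. Mark an element of the $i$-th of the $q$ parts if it received $z_{c_i}$. Marks are independent and have probability $1/m$. Janson's inequality [21, Theorem 2.14] bounds the probability that no member of $\mathcal M_C$ is fully marked by $\exp(-\xi^2/2\bar\Delta)$. Here $\xi=|\mathcal M_C|m^{-q}$ and, summing over ordered pairs of members,
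$$\bar\Delta=\sum_{T\cap T'\ne\emptyset}m^{-|T\cup T'|}\le\xi^2\sum_{i=1}^q\binom qi\Big(\frac m\kappa\Big)^i\le\frac{2\xi^2}{\alpha^2}.$$
So the monomial is missing from the products with probability at most $\exp(-\alpha^2/4)$. There are at most $\alpha^{4\alpha}$ monomials, so some choice produces all of them. This proves the claim.

The claim gives $E_C\subseteq\sum_{T\in\mathcal M_C}E_{C\cup T}\subseteq E(F)$. Thus $C\in F$, which contradicts the minimality of the terms $C\cup T$. ☐

## A.2 The Utility of One User

A user's input is a complete $P$-ary tree of depth $d$, labeled by sets. It has at most $2^{\alpha^4}$ nodes. A **random tree** is labeled from the root down. At a non-leaf node $\nu$:

- The *arena* $A_\nu$ is $V_i$ if $\nu$ has depth $(i-1)t$ for some $i$. Otherwise it is the set $W_\nu$ received from its parent.
- The *hint* $H_\nu$ keeps each item of $A_\nu$ with probability $\delta$. The *decoy* is $D_\nu=A_\nu\setminus H_\nu$.
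- Each child $\nu'$ receives a set $W_{\nu'}$ that keeps each item of $H_\nu$ with probability $\sigma$.

All coins are independent, and we regard them as tossed in advance for every node and item. We call the coins that define $W_{\nu'}$ the *entry coins* of $\nu'$.

For $i\le\ell$, a node $\mu$ of depth $(i-1)t$ is a *head* of level $i$. Its descendants at distance $t$ are its *exits*, and $I_\mu$ is the set of its descendants at distances $1,\dots,t-1$. Before tossing any coins, apply Lemma A.1 to each $I_\mu$. For $T\subseteq I_\mu$ and a flat $F$, put
$$D_T=H_\mu\cap\bigcap_{\nu\in T}D_\nu,\qquad U(F)=\bigcup_{T\in F}D_T .$$
The union is unchanged if we use only the minimal terms of $F$. Define
$$g_\mu(S)=\min_F\Big\{2k\,\varphi(F)+\big|(S\cap H_\mu)\setminus U(F)\big|\Big\}.\tag{1}$$
The only flat that is not proper contributes exactly $2k$ to this minimum.

**Lemma A.2.** *With probability at least $1-2^{-\alpha}$, a random tree is good, in the following sense.*

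*(G1) For every head $\mu$ and every $T\subseteq I_\mu$ with $|T|>s$, we have $|D_T|\le\alpha^6$.*

*(G2) For every head $\mu$ and distinct exits $\lambda,\lambda'$ of $\mu$, we have $|W_\lambda|\le1.05k$ and $g_\mu(W_\lambda\cup W_{\lambda'})\ge1.9k$.*

*(G3) For every $i$ and every $S\subseteq V_i$ with $|S|\ge K:=8\alpha^3k$, at most $\alpha^5$ heads $\mu$ of level $i$ have $g_\mu(S)<2k$.*

*Proof.* Items behave independently, so all counts below are binomial.

An item of $D_T$ must pass the entry coin of every node of $T$. For $|T|=s+1$, the mean of $|D_T|$ is therefore at most $v\sigma^{s+1}\le1$, and $\Pr[|D_T|\ge\alpha^6]\le1/(\alpha^6)!\le2^{-\alpha^6}$. A union bound over at most $2^{\alpha^4(\alpha+1)}$ such sets gives (G1).

A proper flat is determined by its minimal terms, of which it has at most $2\alpha^{8s}$. Each head has at most $2^{\alpha^5}$ terms, and hence at most $\exp(\sqrt k)$ flats.

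For (G2), note that $\mathbb E|W_\lambda|=k$. Fix a proper flat $F$ and condition on $e\in W_\lambda$. If a term $T$ contains an ancestor $\nu$ of $\lambda$, then $e\in H_\nu$, so $e\notin D_T$. Otherwise the entry coins of $T$ are independent of the conditioning, and $e\in D_T$ has probability at most $\sigma^{|T|}$. Likewise $e\in W_{\lambda'}$ has conditional probability at most $\sigma$. By Lemma A.1(d),
$$\Pr[e\in U(F)\cup W_{\lambda'}\mid e\in W_\lambda]\le\sigma+\sum_{j\ge1}(\alpha^8\sigma)^j\le0.01 .$$
The same holds with $\lambda,\lambda'$ exchanged, so $|(W_\lambda\cup W_{\lambda'})\setminus U(F)|$ has mean at least $1.98k$. By Chernoff bounds, this count falls below $1.9k$, or $|W_\lambda|$ exceeds $1.05k$, with probability $\exp(-\Omega(k))$. A union bound over exits and flats gives (G2).

For (G3), the function (1) is monotone, so it suffices to treat $|S|=K$. Fix $S$, $\mu$ and a proper flat $F$. By the same estimate, each item of $V_i$ lies in $H_\mu\setminus U(F)$ with probability at least $\delta/2$. Thus $|(S\cap H_\mu)\setminus U(F)|$ has mean at least $4k$, and is below $2k$ with probability at most $\exp(-k/2)$. Summing over flats gives $\Pr[g_\mu(S)<2k]\le\exp(-k/4)$. These events are independent for different heads of a level. Since $v^K\le\exp(8\alpha^4k)$, (G3) fails with probability at most
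$$\ell\,\exp(8\alpha^4k)\,\big(2^{\alpha^4}\exp(-k/4)\big)^{\alpha^5}\le\exp(-k).\qquad\square$$

For the rest of this subsection, fix a good tree.

**Lemma A.3.** *Each $g_\mu$ is monotone and submodular. It vanishes at $\emptyset$, depends only on $H_\mu$, and has marginal gains at most $1$. The union of the decoys on a path from $\mu$ to the parent of one of its exits has value at most $k/\alpha^2$.*

*Proof.* Only submodularity and the last claim need an argument. Take $S,S'\subseteq H_\mu$ with minimizing flats $F,F'$, and write $U=U(F)$ and $U'=U(F')$. Checking one item at a time gives
$$|S\setminus U|+|S'\setminus U'|\ge|(S\cap S')\setminus(U\cap U')|+|(S\cup S')\setminus(U\cup U')|.\tag{2}$$
In (1), use $F\cap F'$ for $S\cap S'$ and $F\vee F'$ for $S\cup S'$. If $F,F'$ are comparable, (2) gives the submodular inequality at once.

Otherwise both flats are proper. We have $U(F\vee F')\supseteq U\cup U'$. An item of $U\cap U'$ lies in $D_{T\cup T'}$ for some minimal terms $T\in F$ and $T'\in F'$. If $|T\cup T'|\le s$, then $T\cup T'\in F\cap F'$. So by (G1),
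$$|(U\cap U')\setminus U(F\cap F')|\le(2\alpha^{8s})^2\alpha^6=4\alpha^{64t+6}.$$
This loss is smaller than the gain $2k\cdot2\alpha^{-8s}=4\alpha^{85t}$ from Lemma A.1(b). Hence $g_\mu$ is submodular.

Finally, $g_\mu(D_\mu)=0$, and $g_\mu(D_\nu)\le4ks/\alpha^4$ for $\nu\in I_\mu$ by Lemma A.1(c). By subadditivity, the decoys on a path have value at most $4kst/\alpha^4\le k/\alpha^2$. ☐

To chain the levels we use a standard observation (see [20]). If $p,p'$ are supermodular and $p-p'$ is nonincreasing, then
$$p(S)+p'(S')\le p(S\cap S')+p'(S\cup S').\tag{3}$$
Indeed, the left side equals $(p-p')(S)+p'(S)+p'(S')$, and we apply the two hypotheses. In particular, $\max\{p,p'\}$ is supermodular.

The next lemma gives one function of small range whose marginal gains dominate those of every head of a level.

**Lemma A.4.** *For each level $i$ there is a monotone submodular function $G_i$, depending only on $V_i$, such that $G_i(\emptyset)=0$, $G_i\le16\alpha^8k$, and $G_i-g_\mu$ is nondecreasing for every head $\mu$ of level $i$.*

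*Proof.* For $S\subseteq V_i$ put
$$\Phi(S)=\alpha^5(2K-|S|),\qquad\Psi(S)=\sum_\mu\big(2k-g_\mu(S)\big),$$
where the sum is over the heads of level $i$. Let $\Theta(S)=\Phi(S)$ if $|S|<K$, and let $\Theta(S)=\max\{\Phi(S),\Psi(S)\}$ otherwise.

If $|S|\ge K$, then by (G3) at most $\alpha^5$ summands of $\Psi(S)$ are nonzero. So $\Psi(S)\le2\alpha^5k$, and adding an item lowers $\Psi$ by at most $\alpha^5$. It follows that $\Theta=\Phi$ on all sets of size at most $K+1$, and that $\Phi-\Psi$ is nonincreasing on sets of size at least $K$.

Supermodularity can be checked on quadruples $S$, $S\cup\{e\}$, $S\cup\{e'\}$, $S\cup\{e,e'\}$. If $|S|<K$, then $\Theta=\Phi$ on all four sets. If $|S|\ge K$, apply (3) to the supersets of $S$. Thus $\Theta$ is supermodular.

Both $\Phi+g_\mu$ and $\Psi+g_\mu$ are nonincreasing, so $\Theta+g_\mu$ is too. Also $0\le\Theta\le\Theta(\emptyset)=16\alpha^8k$. Take $G_i(S)=\Theta(\emptyset)-\Theta(S\cap V_i)$. ☐

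For an exit $\lambda$ of $\mu$, let $Z_\lambda$ be the union of $W_\lambda$ and the decoys on the path from $\mu$ to the parent of $\lambda$. By (G2) and Lemma A.3, $g_\mu(Z_\lambda)\le1.1k$. Define the *gate*
$$\gamma_\lambda(S)=\max\Big\{0,\ 1-\frac{10}{k}\big(g_\mu(S\cup Z_\lambda)-g_\mu(Z_\lambda)\big)\Big\}.$$
It is nonincreasing and supermodular, with values in $[0,1]$. For distinct exits $\lambda,\lambda'$ of $\mu$,
$$\gamma_\lambda(S)>0\ \text{ and }\ \gamma_{\lambda'}(S)>0\quad\Longrightarrow\quad g_\mu(S)\le k/2,\tag{4}$$
because
$$g_\mu(S)\le g_\mu(S\cup Z_\lambda)+g_\mu(S\cup Z_{\lambda'})-g_\mu(S\cup Z_\lambda\cup Z_{\lambda'})\le1.2k+1.2k-1.9k.$$

Put $w_i=\alpha^{9(\ell-i)}$ and $B_i=\sum_{i<j\le\ell}w_jG_j$. Then $0\le B_i\le0.1w_ik$. We now define the utility that is still missing, working from the leaves upward. At a leaf, $h_\lambda=0$. At a head $\mu$ of level $i$,
$$h_\mu=\max\Big\{p_0,\ \max_{\lambda\text{ exit of }\mu}p_\lambda\Big\},\qquad p_0=w_i(0.8k-g_\mu)-B_i,\qquad p_\lambda=\gamma_\lambda h_\lambda .$$

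**Lemma A.5.** *For each head $\mu$ of level $i$, the function $h_\mu$ is nonincreasing and supermodular, takes values in $[0,w_ik]$, and depends only on $V_i\cup\dots\cup V_\ell$. Moreover, $h_\mu+B_{i-1}$ is nondecreasing.*

*Proof.* We use backward induction, viewing leaves as level $\ell+1$, where the claims are trivial. Monotonicity, the range and the dependence are immediate.

The function $p_0$ is supermodular. So is $p_\lambda$, as a product of nonnegative, nonincreasing supermodular functions of disjoint sets of items.

Adding $e\in V_i$ to $S$ lowers $p_\lambda$ by at most $10w_{i+1}\Delta_{g_\mu}(e|S)\le w_i\Delta_{g_\mu}(e|S)$. Adding an item $e$ of a later level lowers it by at most $\Delta_{B_i}(e|S)$, by induction. Hence $p_0-p_\lambda$ is nonincreasing. By Lemma A.4,
$$p_0+B_{i-1}=w_i(0.8k+G_i-g_\mu)$$
is nondecreasing. So each $p_\lambda+B_{i-1}$ is nondecreasing as well, and therefore so is $h_\mu+B_{i-1}$.

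It remains to show that $h_\mu(S)+h_\mu(S')\le h_\mu(S\cap S')+h_\mu(S\cup S')$. This is clear if either value on the left is zero, or if the same function attains both maxima. If $p_0$ attains one and some $p_\lambda$ attains the other, it follows from (3).

In the remaining case, $h_\mu(S)=p_\lambda(S)>0$ and $h_\mu(S')=p_{\lambda'}(S')>0$ with $\lambda\ne\lambda'$. Both gates are then positive at $S\cap S'$. By (4),
$$h_\mu(S\cap S')\ge p_0(S\cap S')\ge0.2w_ik\ge2w_{i+1}k\ge h_\mu(S)+h_\mu(S').\qquad\square$$

Let $h$ be the function at the root, so that $h(\emptyset)=0.8w_1k$. Write $x(S)=|S\cap\bigcup_iV_i|$. The **utility of the tree** is
$$\hat f(S)=\min\Big\{Q,\ \Big\lceil Q\Big(1-\frac{h(S)}{h(\emptyset)}\Big)\Big\rceil+x(S)\big(2n_0-x(S)\big)\Big\}.$$
Rounding raises a second difference by less than 2, and the quadratic term lowers it by exactly 2 on the items that matter. So $\hat f$ is integer-valued, monotone and submodular, with $\hat f(\emptyset)=0$.

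**Lemma A.6.** *For any root-to-leaf path $\nu_0,\dots,\nu_d$, put*
$$O=\bigcup_{i=1}^{\ell}W_{\nu_{it}},\qquad X=\bigcup_{j<d}(H_{\nu_j}\setminus W_{\nu_{j+1}}).$$

*(a) $\hat f(O)=Q$ and $|O|\le2\alpha k$.*

*(b) If $|S\cap X|\le2k/\alpha$ and $|S\cap W_{\nu_d}|\le k/\alpha^2$, then $\hat f(S)<Q$.*

*Proof.* Let $\mu$ be the head of level $i$ on the path, and let $\lambda$ be its exit on the path.

(a) By (G2) and subadditivity, $g_\mu(O)=g_\mu(W_\lambda)\ge1.9k-1.05k>0.8k$. Hence $p_0(O)\le0$. Since $\gamma_\lambda(O)=1$, (4) shows that all other gates of $\mu$ vanish at $O$. Thus $h_\mu(O)=h_\lambda(O)$. Following the path to the leaf gives $h(O)=0$. The size bound follows from (G2) and $\ell\le\alpha$.

(b) We have $V_i\setminus Z_\lambda=X\cap V_i$, so $\gamma_\lambda(S)\ge1-10|S\cap X\cap V_i|/k$. The product of the gates along the path is therefore at least $1-20/\alpha\ge0.9$. At the last head $\mu$, Lemma A.3 gives
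$$g_\mu(S)\le k/\alpha^2+|S\cap X|+|S\cap W_{\nu_d}|.\tag{5}$$
This is at most $0.1k$, so $h_\mu(S)\ge0.7k$ and $h(S)\ge0.6k$. Since $w_1\le Q^{1/4}$ and $n_0^2\le Q^{1/2}$,
$$\hat f(S)\le Q-\frac{Q}{2w_1}+1+n_0^2<Q.\qquad\square$$

## A.3 Hiding a Common Path

Take $N=\alpha^3$ users, so that $N\delta=1$. We correlate their trees by a recursive **planting**, which starts at the roots with arena $V_1$. At depth $j<d$, each user has one *true node*, and all true nodes have the same arena $A$.

1. Independently, each item of $A$ goes to a set $W_{j+1}$ with probability $\delta\sigma$, to a set $X_{u,j}$ with probability $\delta(1-\sigma)$ for each user $u$, and otherwise to none. These outcomes are mutually exclusive, and their probabilities sum to at most 1.
2. The hint at the true node of user $u$ is $H_u=W_{j+1}\cup X_{u,j}$.
3. User $u$'s true child has an independent uniform index $J_u\in\{1,\dots,P\}$, and it receives $W_{j+1}$. Her other children and their subtrees are generated independently from $H_u$, as in a random tree.
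4. The planting continues at the true children.

A user sees her labeled tree but is not told which nodes are true.

The set $H_u$ keeps each item of $A$ with probability $\delta$. Given $H_u$, the set $W_{j+1}$ keeps each of its items with probability $\sigma$. By induction from the leaves, each user's tree on its own is a random tree. More precisely, define an *entry* to be a child's set together with its subtree. Then, given $H_u$, user $u$'s $P$ entries are independent and identically distributed, and they are independent of $J_u$.

Say that an output $S$ *wins* if $|S|\le2\alpha^2k$ and $|S\cap W_d|>k/\alpha^2$.

**Lemma A.7.** *A protocol on planted trees with at most $d-1$ rounds and messages of at most $\beta=2^{\alpha^2}$ bits wins with probability $o(1)$.*

*Proof.* Consider the game in which the planting starts at depth $j$ from a publicly known arena. Let $\pi_j$ be the supremum of the winning probability over all arenas and all protocols with $d-1-j$ rounds. We must bound $\pi_0$.

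At depth $d-1$ there is no communication. The output is independent of $W_d$, which contains each item with probability at most $\delta\sigma$. Markov's inequality gives $\pi_{d-1}\le2\alpha^4\delta\sigma$.

We claim that for $j<d-1$,
$$\pi_j\le\pi_{j+1}+N\sqrt{\beta/P}.\tag{6}$$
Fix an arena and a protocol at depth $j$. By averaging, we may assume that the protocol is deterministic. Let $Y_{u,1},\dots,Y_{u,P}$ be user $u$'s entries, let $Y_u^*=Y_{u,J_u}$, and let $M_u$ be her first message. Her entries are independent given $H_u$, and her whole input is independent of $J_u$. Hence the mutual information satisfies
$$\mathrm I(M_u;Y_u^*\mid H_u,J_u)=\frac1P\sum_{p=1}^P\mathrm I(M_u;Y_{u,p}\mid H_u)\le\frac{\beta+1}{P}.$$
By Pinsker's and Jensen's inequalities, the expected total variation distance between the law of $M_u$ given $(H_u,J_u,Y_u^*)$ and its law given only $H_u$ is at most $\sqrt{\beta/P}$.

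Let $\Omega$ consist of $W_{j+1}$, all $H_u$ and $J_u$, and the entire planting below the true children, including $W_d$. Given $\Omega$, the false entries of different users are independent. So the messages $M_u$ are conditionally independent, each with its law given $(H_u,J_u,Y_u^*)$. Given $\Omega$ and all these messages, the false entries are still independent across users. The conditional law of user $u$'s false entries depends only on $(H_u,J_u,Y_u^*,M_u)$.

Now consider the following simulation.

1. Use public coins to sample $W_{j+1}$, all $H_u$ and all $J_u$.
2. Use public coins to sample each $M_u$ independently from its law given only $H_u$.
3. Give the users a planted instance at depth $j+1$ on the resulting arena.
4. Each user privately samples her false entries from their law given $(H_u,J_u,Y_u^*,M_u)$. If this conditioning has probability zero, she chooses them arbitrarily.
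5. Run the protocol from its second round.

The joint law of $\Omega$ and the messages differs from the true one by at most $N\sqrt{\beta/P}$ in total variation. Steps 4 and 5 use the true conditional laws, so they do not increase this distance. Once the public coins are fixed, the simulation is a protocol for the game at depth $j+1$ with one round fewer. It therefore wins with probability at most $\pi_{j+1}$, which proves (6).

Summing (6) over $j$ gives $\pi_0\le2\alpha^{-39}+\alpha^52^{-\alpha^2/2}=o(1)$. ☐

## A.4 Proofs of the Main Results

**Proof of Theorem 4.2.** First let $N=\alpha^3$. Plant the trees. If user $u$'s tree is good, let $f_u$ be its utility. Otherwise let $f_u(S)=Q\min\{1,|S|\}$. Each $f_u$ is determined by that user's tree, so a protocol for summarization is also a protocol on trees. By Lemma A.2, all trees are good with probability $1-o(1)$.

Suppose they are all good. The true paths of all users define the same set $O$. By Lemma A.6(a) it is a cover, so $|\mathrm{OPT}|\le2\alpha k$. Any $\alpha$-approximation $S$ therefore has $|S|\le2\alpha^2k$.

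The sets $X_u=\bigcup_jX_{u,j}$ are pairwise disjoint, because an item placed in some $X_{u,j}$ belongs to no later true arena. Hence some user has
$$|S\cap X_u|\le|S|/N\le2k/\alpha.$$
Since $S$ satisfies this user, Lemma A.6(b) forces $|S\cap W_d|>k/\alpha^2$. That is, $S$ wins.

By Lemma A.7, this has probability $o(1)$ for protocols with fewer than $d$ rounds, and $d=\ell t=\Omega(\log n\log Q/\log^2\alpha)$.

For $N>\alpha^3$, give every additional user the function $Q\min\{1,|S|\}$. This leaves the covers unchanged, and these users' messages can be simulated with public coins. ☐

**Proof of Theorem 4.1.** Call the steps with a common threshold $\tau$ an epoch. After its step with $p=1$, every marginal gain is below $\tau$. After the last epoch all gains are zero by integrality, so $S$ is a cover. At the start of an epoch every gain is at most $R\tau$, and submodularity gives $L-f(S)\le R\tau|\mathrm{OPT}|$.

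The first step of an epoch adds at most $nR^{-a}\le1$ items in expectation. Now consider a step with rate $p<1$, current set $S$, eligible items $A$ and sample $Y$. Let $A'\subseteq A$ be the items eligible in the next step. Whether $e\in Y$ is independent of $Y\setminus\{e\}$, so by submodularity
$$\mathbb E[f(S\cup Y)-f(S)]\ \ge\ \mathbb E\sum_{e\in Y}\Delta_f\big(e\,|\,S\cup(Y\setminus\{e\})\big)\ \ge\ p\sum_{e\in A}\mathbb E\,\Delta_f(e|S\cup Y)\ \ge\ p\tau\,\mathbb E|A'| .$$
The next step adds $Rp\,\mathbb E|A'|$ items in expectation. This is at most $R/\tau$ times the expected gain of the present step. An epoch therefore adds at most $1+R^2|\mathrm{OPT}|\le2R^2|\mathrm{OPT}|$ items in expectation. There are $b$ epochs, each of $a+1$ rounds. ☐

**Proof of Corollary 4.3.** (i) The lower bound is Theorem 4.2. For the upper bound take $R=\lfloor\alpha^{1/5}\rfloor$. Since $L\le Q^2$, we have $b\le3\sqrt\alpha$, so the expected ratio is at most $6\alpha^{0.9}$. Markov's inequality gives ratio $\alpha$ with probability $1-o(1)$. The number of rounds is $O(\log n\log Q/\log^2\alpha)$.

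(ii) For the lower bound, apply Theorem 4.2 with $\alpha=\lfloor n^{c_1/\sqrt r}\rfloor$ for a small constant $c_1$. Choosing $c'$ small enough ensures $\alpha\ge\log Q$. For the upper bound, apply Theorem 4.1 and Markov's inequality with $R=\lceil n^{c_2/\sqrt r}\rceil$ for a large constant $c_2$. Then $b\le R$, and $b(a+1)\le r$ once $r$ exceeds a constant. For smaller $r$, return $\mathbb V$. ☐

**Proof of Theorem 4.4.** Use the construction with $\ell=1$. Lemmas A.1–A.3 and A.7 do not otherwise involve $Q$, and they hold when $\log n\le\alpha\le n^{1/1280}$. Give each user the function $g_\mu$ at her root, or the zero function if her tree is not good. Allow $2k$ items.

If all trees are good, $W_d$ is feasible and has total value at least $0.8Nk$. By (5) and the disjointness of the sets $X_u$, a feasible set that does not win has total value at most
$$2Nk/\alpha^2+2k<0.8Nk/\alpha.$$
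By Lemma A.7, constant success probability requires at least $d=t=\Omega(\log n/\log\alpha)$ rounds. ☐
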